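# Computation-aided feed-forward detection for classical-quantum multiple access without quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver without quantum memory measures each signal on arrival, but it may choose the measurement from its earlier outcomes. For one sender, such feed-forward is known to leave the capacity unchanged. We show that this fails for the classical-quantum multiple access channel (cq-MAC), where a computation code can tell the receiver how to measure signals whose content it does not yet know. With $K$ senders, feed-forward multiplies the sum capacity by at most $K$. We construct channels on which the factor is arbitrarily close to $K$ and feed-forward attains the sum capacity of a receiver with quantum memory. A strict gain occurs already with two binary senders and one output qubit. On a four-mode pure-loss bosonic channel with phase-randomized coherent states, the factor tends to $4/3$ at low photon number. Finally, for any finite-dimensional cq-MAC used alongside a classical modulo-sum link, we determine the sum rate it adds under feed-forward, in the limit of large link capacity.

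## I. Introduction

The capacity region of a cq-MAC was found by Winter [2]. Its decoder stores many received signals and measures them jointly, which is difficult in practice. Hayashi and Vázquez-Castro [1] studied computation (COMP) codes for the cq-MAC, in which the receiver decodes only the modulo sum of the messages. They also gave rates for receivers without quantum memory, both for COMP codes and for codes that deliver all messages. Those rates assume that one measurement is applied to every signal.

The lack of quantum memory does not force this assumption. The receiver can use its earlier outcomes, and in particular a sum it has already decoded, to select the next measurement. We call this *feed-forward*. Nothing is sent back to the senders. This paper asks whether feed-forward increases the rates at which all messages can be delivered.

For a single sender it does not. This was shown by Fujiwara and Nagaoka [3], King and Ruskai [4], and Shor [5]. Rosati, Mari and Giovannetti [6] extended the conclusion to coherent-state receivers with adaptive passive interferometers. Shor [5] did obtain a gain by measuring signals partially and returning to them later, but that requires storing them.

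With several senders the answer changes. Suppose that two senders choose bits $a,b$, and that the receiver gets the bit $a$ written in one of two conjugate qubit bases, selected by $a\oplus b$. The senders cannot fix the basis without also fixing their inputs. If they use a common linear code, however, a receiver that has decoded the sum of their messages knows the basis of every signal in advance, while $a$ remains unknown. A COMP code can therefore help even when the receiver wants all the messages.

We turn this observation into a coding theorem and find the largest gain that feed-forward can give. The main difficulty lies in the converses. The non-adaptive receiver may use any POVM, and the senders may tune their input distributions to it.

Several ingredients come from earlier work. Decoding sums with linear codes is due to Körner and Marton [7] and Nazer and Gastpar [8]. Zhu and Gastpar [9] decode a sum first and the messages afterwards on a Gaussian MAC, where this reaches points of the usual capacity region. Our block structure resembles the feedback code of Cover and Leung [10]. Hiding information in an unknown basis is known as locking [11], and our Lemma 1 follows the random-basis method of [12]. Theorem 5 relies on the additive randomized encodings of [14], [15]. Meng [13] recently studied a classical mixed MAC whose receiver selects a port from past observations that reveal a channel state. Our channels are memoryless and fully known.

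## II. Results

### A. Achievable rates of feed-forward receivers

A cq-MAC $\mathcal W$ with $K\ge2$ senders maps $x=(x_1,\dots,x_K)$ in a finite product set $\mathcal X$ to a state $W_x$. The output is finite-dimensional except in Theorem 4, and nothing in this subsection uses the dimension. Messages are independent and uniform, and the average error probability must vanish. POVMs have finitely many outcomes, $\log$ has base 2, and $h$ is the binary entropy.

We compare three receivers.

- A *non-adaptive* receiver measures the $i$-th output with a POVM fixed in advance, which may depend on $i$. This includes the receivers without quantum memory in [1].
- A *feed-forward* receiver measures the $i$-th output once, with a POVM that may depend on the earlier outcomes $Z^{i-1}$.
- A *collective* receiver measures all outputs jointly.

Their capacity regions are $\mathcal C^c\subset\mathcal C^{\rm ff}\subset\mathcal C$, and their sum capacities are $C^c_\Sigma\le C^{\rm ff}_\Sigma\le C_\Sigma$.

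For a distribution $P$ on $\mathcal X$, let $J(P)=\sup_\Pi I(X;Z)$ be the accessible information and $\chi(P)$ the Holevo quantity. Let $\mathcal P$ be the set of product distributions. The classical MAC coding theorem [16] and the Holevo bound give
$$
C^c_\Sigma=\sup_{P\in\mathcal P}J(P),\qquad C_\Sigma\le\sup_{P\in\mathcal P}\chi(P). \tag{1}
$$
If $W_x=\bigoplus_jp_jW_x^{(j)}$ with weights independent of $x$, the label $j$ can be read without disturbance. In that case
$$
J(P)=\sum_jp_jJ_j(P),\qquad \chi(P)=\sum_jp_j\chi_j(P). \tag{2}
$$
The concave envelope of $J$ is $\hat J(P)=\sup\sum_t\pi_tJ(P_t)$, where the supremum runs over finite convex decompositions $P=\sum_t\pi_tP_t$. The $P_t$ need not be product distributions. Put
$$
\overline C(\mathcal W)=\sup_{P\in\mathcal P}\hat J(P).
$$

To state the lower bound, choose finite vector spaces $\mathcal U,\mathcal V$ over $\mathbb F_2$, input maps $x_k=f_k(u_k,v_k)$, and a POVM $\Pi^t$ for each $t\in\mathcal U$. Let all $U_k\in\mathcal U$ and $V_k\in\mathcal V$ be independent and uniform. Put
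$$
T=U_1\oplus\dots\oplus U_K,\qquad S=V_1\oplus\dots\oplus V_K,
$$
and let $Z$ be the outcome of $\Pi^T$ on $W_X$.

**Theorem 1.** *For every such choice, $(R,\dots,R)\in\mathcal C^{\rm ff}(\mathcal W)$, where*
$$
R=\min\Big\{I(S;Z|T),\ \min_{2\le k\le K}I(U_k;Z|T)\Big\}. \tag{3}
$$
*Conversely,*
$$
C^{\rm ff}_\Sigma(\mathcal W)\le\overline C(\mathcal W),\qquad \mathcal C^{\rm ff}(\mathcal W)\subset K\,\mathcal C^c(\mathcal W). \tag{4}
$$

The proof is in Appendix A. In each block, the variables $V_k$ carry a COMP code for the messages of the next block. The decoded sum then gives the receiver the value of $T$ for every signal of that next block.

### B. The largest gain

The factor $K$ in (4) cannot be lowered.

**Theorem 2.** *For every $K\ge2$ and $\varepsilon>0$, there are a finite-dimensional $K$-sender cq-MAC and a number $r>0$ such that $(r,\dots,r)\in\mathcal C^{\rm ff}$ and*
$$
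C^{\rm ff}_\Sigma=C_\Sigma=Kr,\qquad C^c_\Sigma\le(1+\varepsilon)r .
$$
*Hence the supremum of $C^{\rm ff}_\Sigma/C^c_\Sigma$ over $K$-sender cq-MACs of positive capacity is exactly $K$.*

On these channels, feed-forward recovers the entire sum-rate advantage of quantum memory.

A single locked register would not suffice. The senders could restrict themselves to a set of inputs whose output states are nearly orthogonal. The construction in Appendix B therefore has $K$ registers of very different sizes, all written in bases selected by $T$. If $T$ has high entropy, the small registers are locked. If $T$ has low entropy, independence forces every $U_k$ to have low entropy, so the large registers carry little. A non-adaptive receiver obtains about one register's share of the rate in total.

### C. Application to qubit signals and to a lossy bosonic channel

Let $\mathcal B$ be the channel described in the Introduction:
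$$
(0,0)\mapsto|0\rangle,\quad(1,1)\mapsto|1\rangle,\quad(0,1)\mapsto|+\rangle,\quad(1,0)\mapsto|-\rangle .
$$
This is a standard example of a cq-MAC [17]. Its accessible information at the uniform distribution is known to be $1/2$ [11]. We show that no product distribution gives more, while feed-forward does.

**Theorem 3.** *With $p=53/512$,*
$$
C^c_\Sigma(\mathcal B)=\frac12,\qquad C^{\rm ff}_\Sigma(\mathcal B)\ge\frac12+\frac{h(p)-4p}{96}>0.5006 .
$$

This gain is small, but it occurs with the smallest nontrivial alphabets and output space. It becomes substantial when the channel also supports an efficient COMP code, as in the following optical model.

Each of two senders holds two bits $(u_k,v_k)$. One channel use consists of two pulses with two modes each. The received coherent amplitudes are $\sqrt N\,\mathbf e$ and $\sqrt N\,\mathbf f$, where
$$
\mathbf e=\frac12\begin{pmatrix}(-1)^{v_1}+(-1)^{v_2}\\(-1)^{v_1}-(-1)^{v_2}\end{pmatrix},\qquad
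\mathbf f=\frac12\begin{pmatrix}\sqrt2\\(-1)^{u_1}+i(-1)^{u_2}\end{pmatrix}.
$$
Both are unit vectors, and each is a sum of one term from each sender. They therefore arise from binary phase modulation, together with an unmodulated reference mode, in the pure-loss interference model of [1].

We assume that each pulse also acquires an independent uniform overall phase, common to both senders and unknown to the receiver. Call this channel $\mathcal O_N$.

**Theorem 4.** *For every $N>0$,*
$$
\tfrac32Ne^{-2N}\le C^c_\Sigma(\mathcal O_N)\le\tfrac32N+8N^2,
$$
$$
2(1-e^{-N})\le C^{\rm ff}_\Sigma(\mathcal O_N)\le C_\Sigma(\mathcal O_N)\le2N+8N^2 .
$$
*In particular, $C^{\rm ff}_\Sigma/C^c_\Sigma\to4/3$ and $C^{\rm ff}_\Sigma/C_\Sigma\to1$ as $N\to0$.*

The feed-forward receiver needs only on-off detectors and an interferometer with two settings. The bound on $C^c_\Sigma$ allows arbitrary joint measurements of the four modes. Theorems 3 and 4 are proved in Methods.

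### D. Application to networks with a modulo-sum link

Let $\mathcal E_{m,\delta}$ be the classical MAC in which each sender inputs a vector in $\mathbb F_2^m$. The receiver gets the sum of the vectors with probability $\delta$, and an erasure otherwise. Its sum capacity is $\delta m$. Write $\mathcal W\otimes\mathcal E_{m,\delta}$ for the two channels used in parallel by the same senders.

**Theorem 5.** *For every finite-dimensional cq-MAC $\mathcal W$ and every $\delta\in(0,1]$,*
$$
\lim_{m\to\infty}\big[C^{\rm ff}_\Sigma(\mathcal W\otimes\mathcal E_{m,\delta})-\delta m\big]=\overline C(\mathcal W). \tag{5}
$$
*For non-adaptive receivers and every $m$,*
$$
C^c_\Sigma(\mathcal W)\le C^c_\Sigma(\mathcal W\otimes\mathcal E_{m,\delta})-\delta m\le C^c_\Sigma(\mathcal W)+\delta\log|\mathcal X| . \tag{6}
$$

The proof is in Appendix C. Letting $m\to\infty$ and then $\delta\to0$, the gain from feed-forward becomes exactly
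$$
\sup_{P\in\mathcal P}\hat J(P)-\sup_{P\in\mathcal P}J(P).
$$
For one sender this difference vanishes, because a function and its concave envelope have the same supremum over the whole simplex. For several senders the supremum is restricted to product distributions, and the difference can be positive.

## III. Discussion

The fixed measurements considered in [1] are not optimal in general among receivers without quantum memory. Feed-forward can gain a factor arbitrarily close to the number of senders, and no more. COMP codes attain this gain although the receiver has no interest in the sum itself.

The converse explains the role of computation. If the current inputs are always conditionally independent given the earlier outcomes, every term of (10) below is at most $C^c_\Sigma$. Any gain requires the receiver to have learned a relation between inputs that it has not learned separately. A decoded sum is such a relation.

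We have not found $C^{\rm ff}_\Sigma$ for a general channel without the link, and $\overline C$ is not always tight there. For example, $\overline C(\mathcal B)=1$. On the other hand, the individual bounds in Appendix A and the two-state capacity formula recalled in [5] give
$$
C^{\rm ff}_\Sigma(\mathcal B)\le2\big(1-h(\sin^2\tfrac\pi8)\big)<0.8 .
$$
The channels of Theorem 2 are large and are obtained by a random construction. We have not decided whether feed-forward helps on the single-mode channel of [1], or whether it can increase the COMP capacity itself.

## IV. Methods

### A. Non-adaptive rate of $\mathcal B$

Uniform inputs and the computational basis give $I(AB;Z)=1/2$. By (1), it remains to show $J(P)\le1/2$ for every product distribution $P$.

Let $\psi(s)=(1+s)\ln(1+s)-s$, $\kappa=1-\ln2$ and $\lambda=\frac32-2\ln2$. We first prove that, on $[-1,1]$,
$$
\tfrac{\ln2}{2}s^2\le\psi(s)\le s^2\big[\ln2-\kappa s-\lambda(1-s^2)\big]. \tag{7}
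$$
Taylor's formula gives
$$
g(s):=\frac{\psi(s)}{s^2}=\int_0^1\frac{1-u}{1+us}\,du .
$$
So $g$ decreases, and $g\ge g(1)=2\ln2-1>\frac12\ln2$. This is the lower bound.

The quadratic in square brackets in (7) matches the values $g(-1)=1$, $g(1)=2\ln2-1$ and $g'(1)=2-3\ln2$. By the Hermite interpolation formula, $g(s)$ minus this quadratic equals $g'''(s')(s+1)(s-1)^2/6$ for some $s'\in(-1,1)$. The integral shows that $g'''<0$, which proves the upper bound.

Now put $\mu=P(0,0)-P(1,1)$ and $\nu=P(0,1)-P(1,0)$. Then $\mathbb E(-1)^A=\mu+\nu$ and $\mathbb E(-1)^B=\mu-\nu$, so independence gives
$$
P(0,0)+P(1,1)=\tfrac12(1+\mu^2-\nu^2). \tag{8}
$$

The four states are real. We may therefore replace each POVM element by its real part and refine it to rank one. The elements then have the form $w_z(I+x_z\sigma_Z+y_z\sigma_X)$ with $x_z^2+y_z^2=1$. The weights $w_z$ form a probability distribution under which $x$ and $y$ have mean zero.

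With $\xi=\mu x+\nu y$, we have $I(AB;Z)\ln2=\sum_zw_zD(x_z,y_z)$, where
$$
D=P(0,0)\psi(x)+P(1,1)\psi(-x)+P(0,1)\psi(y)+P(1,0)\psi(-y)-\psi(\xi).
$$
By (7) and (8),
$$
D\le\tfrac{\ln2}2\big[1+(\mu^2-\nu^2)(x^2-y^2)-\xi^2\big]-\kappa(\mu x^3+\nu y^3)-\lambda x^2y^2 .
$$
Put $\zeta=\mu y+\nu x$. Then $(\mu^2-\nu^2)(x^2-y^2)=\xi^2-\zeta^2$ and $\mu x^3+\nu y^3=\xi-xy\zeta$. Hence
$$
D\le\tfrac{\ln2}2-\kappa\xi-\Big[\tfrac{\ln2}2\zeta^2-\kappa\,\zeta xy+\lambda(xy)^2\Big].
$$
The bracket is a nonnegative quadratic form in $\zeta$ and $xy$, because $\kappa^2<0.1<2\lambda\ln2$. Since $\xi$ has mean zero, $I(AB;Z)\le1/2$.

### B. Feed-forward rate of $\mathcal B$

Use the channel six times. Each sender transmits five independent uniform bits and then their majority. Call the two majorities $A'$ and $B'$. The receiver measures the first five qubits in the computational basis. The outcome $\mathbf z\in\{0,1\}^5$ is uniform and carries $5/2$ bits about the inputs.

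Given $\mathbf z$, the five input pairs are independent. The $i$-th pair equals $(z_i,z_i)$ with probability $1/2$, and each of $(0,1)$ and $(1,0)$ with probability $1/4$. This distribution is symmetric between the senders. Measuring the sixth qubit in the $\pm$ basis therefore gives a uniform outcome and yields $\Pr[A'\ne B'\mid\mathbf z]$ bits. The average of this quantity over $\mathbf z$ is $1/2$.

Suppose now that $\mathbf z=00000$. Each majority equals 1 with probability
$$
\Pr[\mathrm{Bin}(5,\tfrac14)\ge3]=\tfrac{53}{512}=p .
$$
The two majorities cannot both equal 1, since no input pair is $(1,1)$. So the $\pm$ basis yields $2p$ bits. In the computational basis, the outcome 1 has probability $p$, and the information is $h(p)-2p$. The case $\mathbf z=11111$ is symmetric.

Let the receiver use the computational basis in these two cases and the $\pm$ basis otherwise. The six uses then define a classical MAC with independent inputs and mutual information
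$$
3+\frac{h(p)-4p}{16}.
$$
Coding over repetitions of this MAC achieves that sum rate per six uses. Since $h(p)>0.48$ and $4p<0.415$, Theorem 3 follows. ∎

### C. Rates of the bosonic channel

Phase averaging makes the output block diagonal in the photon numbers of the two pulses. These numbers are independent Poisson variables of mean $N$ for every input, so (2) applies.

The blocks $(1,0)$ and $(0,1)$ each have weight $Ne^{-2N}$. In the block $(1,0)$, the photon occupies mode number $v_1\oplus v_2$. Thus $J$ and $\chi$ are at most 1, with equality for uniform inputs.

In the block $(0,1)$, the state is the qubit $\mathbf f=(1,e^{i\varphi})/\sqrt2$. For $(u_1,u_2)=(0,0),(1,1),(0,1),(1,0)$, the phases are $\varphi=\frac\pi4,-\frac{3\pi}4,-\frac\pi4,\frac{3\pi}4$. This block is unitarily equivalent to $\mathcal B$. Hence $\chi\le1$, and $J\le1/2$ for product distributions, with equality for uniform inputs.

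The vacuum carries no information. The blocks with two or more photons have total weight at most $2N^2$ and carry at most 4 bits. Now (1) and (2) give both bounds on $C^c_\Sigma$ and the upper bound on $C_\Sigma$.

For the feed-forward bound, apply Theorem 1 with $\mathcal U=\mathcal V=\mathbb F_2$. On-off detection of the first pulse reveals $S$ with probability $1-e^{-N}$ and gives an erasure otherwise. Given $T$, the two possible vectors $\mathbf f$ are orthogonal, so a passive interferometer chosen according to $T$ routes them to different detectors. This reveals $U_2$ with probability $1-e^{-N}$. Hence each sender achieves the rate $1-e^{-N}$, which proves Theorem 4. ∎

## Appendix A. Proof of Theorem 1

### A. Lower bound

Assume $R>0$, fix $0<R'<R$, and let $\ell=\lfloor nR'\rfloor$. We use blocks $\beta=0,\dots,Q$ of length $n$. Sender $k$ has messages $M_{k,1},\dots,M_{k,Q}\in\mathbb F_2^\ell$, and we set $M_{k,0}=M_{k,Q+1}=0$. Write $\Sigma_\beta=\bigoplus_kM_{k,\beta}$.

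Choose linear maps $F:\mathbb F_2^\ell\to\mathcal U^n$ and $G:\mathbb F_2^\ell\to\mathcal V^n$, and shifts $D_{k,\beta}\in\mathcal U^n$ and $E_{k,\beta}\in\mathcal V^n$, all independently and uniformly. In block $\beta$, sender $k$ applies $f_k$ letter by letter to
$$
U^n_{k}=F(M_{k,\beta})\oplus D_{k,\beta},\qquad V^n_{k}=G(M_{k,\beta+1})\oplus E_{k,\beta}.
$$
By linearity, the sums in this block are
$$
T^n=F(\Sigma_\beta)\oplus\bigoplus_kD_{k,\beta},\qquad S^n=G(\Sigma_{\beta+1})\oplus\bigoplus_kE_{k,\beta}. \tag{9}
$$

The receiver enters block $\beta$ with an estimate of $\Sigma_\beta$, starting from $\Sigma_0=0$. It computes $T^n$ from (9) and measures the $i$-th signal with $\Pi^{T_i}$. It then decodes $\Sigma_{\beta+1}$, and each $M_{k,\beta}$ with $k\ge2$, by looking for the unique candidate whose codeword is jointly typical with $(T^n,Z^n)$. Finally, it obtains $M_{1,\beta}$ from $\Sigma_\beta$.

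Until its first error, this receiver behaves like one that is given the true $T^n$. It suffices to analyze the latter. Because of the shifts, the letters of all $U_k^n$ and $V_k^n$ are independent and uniform. They are also independent of the messages, $F$ and $G$. Hence the true codewords are jointly typical with $(T^n,Z^n)$ with probability tending to one.

A wrong candidate for $\Sigma_{\beta+1}$ has codeword $S^n\oplus G(w)$ for some $w\ne0$. This word is uniform and independent of $(T^n,Z^n)$. By the packing lemma [16], the error probability vanishes when $R'<I(S;TZ)=I(S;Z|T)$.

Likewise, a wrong candidate for $M_{k,\beta}$ has codeword $U_k^n\oplus F(w)$, and the error probability vanishes when $R'<I(U_k;TZ)=I(U_k;Z|T)$. The last equality holds because $U_k$ is independent of $T$ for $K\ge2$.

Some fixed choice of the maps and shifts does at least as well as the average. Letting $n\to\infty$ and then $Q\to\infty$ proves (3).

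### B. Upper bound

Let $M$ be the tuple of messages, and let $X_i$ be the tuple of inputs at time $i$. Its distribution $P_{X_i}$ is a product distribution. Given $Z^{i-1}$, the POVM is fixed and $Z_i$ depends on $M$ only through $X_i$. Fano's inequality gives
$$
n\sum_kR_k\le\sum_{i=1}^nI(X_i;Z_i|Z^{i-1})+o(n). \tag{10}
$$
The conditional distributions of $X_i$ given $Z^{i-1}$ average to $P_{X_i}$. So the $i$-th term is at most $\hat J(P_{X_i})\le\overline C$. For a non-adaptive receiver, it is also at most $I(X_i;Z_i)\le J(P_{X_i})$, which is the converse for $C_\Sigma^c$ in (1).

Let $c_k$ be the supremum of $J(P)$ over distributions in which every input except the $k$-th is constant. Conditioning also on the other senders' messages, the same argument gives $R_k\le c_k$. Sender $k$ alone achieves $c_k$ with a non-adaptive receiver. By time sharing, $(c_1/K,\dots,c_K/K)\in\mathcal C^c$. This proves (4). ∎

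## Appendix B. Proof of Theorem 2

### A. A family of bases

**Lemma 1.** *Let $1\le\ell\le m$ be integers and $d=2^\ell$. There are unitaries $O_t$ on $\mathbb C^d$, indexed by $t\in\mathbb F_2^m$, such that for every unit vector $z$ the set*
$$
\mathcal T(z)=\Big\{t:\ \max_{y\in\mathbb F_2^\ell}|\langle z|O_t|y\rangle|^2>\frac{36m}{d}\Big\}
$$
*has fewer than $d$ elements.*

*Proof.* Let $O_t=\Delta_tH^{\otimes\ell}$, where $H$ is the Hadamard gate and the $\Delta_t$ are diagonal matrices of independent uniform signs. For a fixed unit vector $z$, Hoeffding's inequality applied to the real and imaginary parts gives
$$
\Pr\big[|\langle z|O_t|y\rangle|>5\sqrt{m/d}\,\big]\le4e^{-25m/4}.
$$
Call $t$ *bad for $z$* if this event occurs for some $y$. For fixed $z$, different indices are bad independently, each with probability at most $4de^{-25m/4}$.

The unit sphere has a $d^{-1/2}$-net of size at most $(1+2\sqrt d)^{2d}\le(9d)^d$. The probability that some net point has $d$ bad indices is at most
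$$
(9d)^d\,2^{md}\,\big(4de^{-25m/4}\big)^d\le\big(36\cdot8^me^{-25m/4}\big)^d<1 .
$$
Fix signs for which this does not happen. Every $t\in\mathcal T(z)$ is bad for the net point nearest to $z$, because $6\sqrt{m/d}-d^{-1/2}\ge5\sqrt{m/d}$. ∎

### B. The channel and its feed-forward capacity

Fix an integer $L\ge2$. For $j=1,\dots,K$, put
$$
\ell_j=L^j,\qquad m=\ell_K,\qquad r=\Big(\sum_j\ell_j^{-1}\Big)^{-1},\qquad p_j=\frac r{\ell_j}.
$$
Let $O_{j,t}$ be the unitaries of Lemma 1 for $(\ell_j,m)$.

Sender $k$ inputs $(u_k,v_k)\in\mathbb F_2^m\times\mathbb F_2^{\ell_1}$. Put $t=\bigoplus_ku_k$ and $y_1=\bigoplus_kv_k$. For $j\ge2$, let $y_j$ consist of the first $\ell_j$ bits of $u_j$. The output is the block-diagonal state
$$
W_x=\bigoplus_{j=1}^Kp_j\,O_{j,t}|y_j\rangle\langle y_j|O_{j,t}^\dagger .
$$

By (1) and (2), $C_\Sigma\le\sum_jp_j\ell_j=Kr$.

In Theorem 1, let $\Pi^t$ read $j$ and then measure in the basis $\{O_{j,t}|y\rangle\}_y$. Its outcome is $(j,y_j)$. Each $y_j$ is uniform and independent of $T$, so every term in (3) is at least $p_j\ell_j=r$. Hence $(r,\dots,r)\in\mathcal C^{\rm ff}$ and $C^{\rm ff}_\Sigma=C_\Sigma=Kr$.

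### C. Upper bound for non-adaptive receivers

Fix any input distribution under which the senders are independent, and put $\imath=-\log P_T(T)$. Let $\theta_0=0$, $\theta_j=3\ell_j$ for $1\le j<K$, and $\theta_K=\infty$. The probabilities
$$
q_j=\Pr[\theta_{j-1}\le\imath<\theta_j]
$$
sum to one.

Fix $j$, put $d=2^{\ell_j}$, and consider a POVM on the $j$-th block. After refinement, its elements are $w_z|z\rangle\langle z|$ with unit vectors $z$ and $\sum_zw_z=d$. Let $\Gamma$ equal *low*, *middle* or *high* according as $\imath<\theta_{j-1}$, $\theta_{j-1}\le\imath<\theta_j$ or $\imath\ge\theta_j$. Since $\Gamma$ is a function of $X$,
$$
I(X;Z)\le\log3+\sum_\gamma\Pr[\Gamma=\gamma]\,I(X;Z|\Gamma=\gamma). \tag{11}
$$
We bound the three terms of the sum.

*Middle.* By the Holevo bound, this term is at most $q_j\ell_j$.

*Low.* This case is empty for $j=1$. For $j\ge2$, the state is a function of $(T,U_j)$. Put $\rho=P_T(T)/P_{U_j}(U_j)$. The sum $w$ of the other $U_k$ is independent of $U_j$. Conditioned on $w$, the mean of $\rho$ is therefore at most $\sum_uP_T(u\oplus w)=1$.

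An entropy is at most the cross-entropy with any distribution. Using $P_T\times P_{U_j}$ for that distribution, and then $\log\rho\le\rho$, we get
$$
\Pr[\text{low}]\,H(T,U_j|\text{low})\le\mathbb E\big[1_{\rm low}(2\imath+\log\rho)\big]\le2\theta_{j-1}+1=\frac{6\ell_j}L+1 .
$$

*High.* This case is empty for $j=K$. For $j<K$, comparison with the outcome distribution $w_z/d$ gives
$$
I(X;Z|\text{high})\le\mathbb E\big[\log\big(d\,|\langle Z|O_{j,T}|y_j\rangle|^2\big)\,\big|\,\text{high}\big].
$$
The logarithm is at most $\log(36m)$ unless $T\in\mathcal T(Z)$, and it is always at most $\ell_j$. Outcome $z$ has probability at most $w_z$ for every input, and every high value $t$ has $P_T(t)\le d^{-3}$. Lemma 1 therefore gives
$$
\Pr[\text{high},\,T\in\mathcal T(Z)]\le\sum_zw_z\cdot d\cdot d^{-3}=\frac1d .
$$
So this term is at most $\log(36m)+\ell_j/d\le\log(36m)+1$.

Substituting the three bounds into (11),
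$$
J_j(P)\le q_j\ell_j+\frac{6\ell_j}L+\log(36m)+4 .
$$
We now use (1), (2), $p_j\ell_j=r$ and $p_j\le r/L$ to obtain
$$
C^c_\Sigma\le r\Big(1+\frac{K\,[10+\log(36L^K)]}{L}\Big).
$$
For large $L$ this is at most $(1+\varepsilon)r$. Together with (4), this proves Theorem 2. ∎

## Appendix C. Proof of Theorem 5

### A. Revealing a function through a sum

We use the theorem of Bitansky, Erabelli, Garg and Ishai [15] that every function can be computed with statistical security in the shuffle model. Its statement is as follows.

Let $f$ be a function on a product of $K$ finite sets, and let $\epsilon>0$. Each party can map its own argument, using private randomness, to a bounded list of binary messages so that, for every tuple of arguments, the multiset of all messages

1. determines the value of $f$ with error probability at most $\epsilon$, and
2. has a distribution within total variation $\epsilon$ of one that depends only on the value of $f$.

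We need the following binary form of this theorem.

**Lemma 2.** *The same two properties can be obtained with the multiset replaced by $A=A_1\oplus\dots\oplus A_K$, where party $k$ computes $A_k\in\mathbb F_2^q$ from its argument and private randomness, for some finite $q$.*

*Proof.* Write the messages as nonzero strings of a common length. Each party starts with a zero array and adds each of its messages to an independent uniformly chosen cell. With enough cells, no two of all the messages share a cell, except with probability $\epsilon$. In that event, the sum of the arrays is a uniformly random arrangement of the multiset. It determines the multiset, and its distribution depends on nothing else. Both properties hold with $2\epsilon$, and $\epsilon$ is arbitrary. ∎

### B. Lower bound

Fix $\eta>0$. By the definition of $\overline C$, there are a product input $X$, a finite random variable $T$ jointly distributed with $X$, and POVMs $\Pi^t$ with a common outcome set, such that the outcome $Z$ of $\Pi^T$ satisfies
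$$
I(X;Z|T)>\overline C-\eta .
$$
By continuity, we may assume that $P_{T|X}$ has rational entries. Then $T=f(X,\omega)$ for a uniform finite random variable $\omega$, independent of $X$, which we let sender 1 draw.

Apply Lemma 2 to $f$. Let $\tau(A)$ be the estimate of $T$, and let $Z'$ be the outcome of $\Pi^{\tau(A)}$. The distribution of $(X,T,A,Z')$ is within $2\epsilon$ of that of $(X,T,\tilde A,Z)$, where $\tilde A$ is generated from $T$ alone.

Given $(X,A)$, the outcome $Z'$ is independent of $T$. Hence $I(X;Z'|A)\ge I(X;Z'|A,T)$. Also, $I(X;Z|\tilde A,T)=I(X;Z|T)$. Conditional entropy is continuous with a modulus that does not depend on the alphabet of the conditioning variable [18]. For small enough $\epsilon$, we therefore have
$$
I(X;Z'|A)\ge\overline C-2\eta . \tag{12}
$$
This choice fixes $q$.

Take any $m$ with $\delta m>q+\eta$, and use blocks $\beta=0,\dots,Q$ of length $n$. For each $\beta\ge1$, sender $k$ draws $n$ independent copies $(X_k^n,A_k^n)$ of $(X_k,A_k)$. It also draws a uniform string $\Omega_k$ of $\lfloor n(\delta m-H(A)-\eta)\rfloor$ bits.

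Sender $k$ transmits $X_k^n$ through $\mathcal W$ in block $\beta$. In the preceding block, it transmits $\Phi(A_k^n,\Omega_k)$ through the link, where $\Phi$ is a common linear map into $\mathbb F_2^{mn}$. Unused inputs are held constant.

By linearity, the link delivers an erased version of $\Phi(\Lambda_\beta)$, where
$$
\Lambda_\beta=\Big(A^n,\ \bigoplus_k\Omega_k\Big).
$$
With probability tending to one, $\Lambda_\beta$ lies in a fixed typical set of size at most $2^{n(\delta m-2\eta/3)}$, and at least $n(\delta m-\eta/3)$ bits are unerased. For a uniformly random $\Phi$, some other element of that set agrees on those bits with probability at most $2^{-n\eta/3}$.

We can thus fix $\Phi$ so that $\Lambda_\beta$ is recovered with vanishing error before block $\beta$ begins. In block $\beta$, the receiver applies $\Pi^{\tau(A_i)}$ to the $i$-th output of $\mathcal W$, using its estimate of $A^n$.

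Regard all $Q+1$ blocks as one use of a classical MAC. The input of sender $k$ is everything it drew, and these inputs are independent. The output consists of the estimates of the $\Lambda_\beta$ and the measurement outcomes. If the estimates were always correct, the mutual information would be
$$
Q\big[H(\Lambda_1)+nI(X;Z'|A)\big]\ge Q\big[n(\delta m+\overline C-3\eta)-1\big],
$$
by (12). The actual joint distribution is within $o(1)$ of this ideal one, and the output alphabet has size $2^{O(n)}$. So the actual mutual information differs by $o(n)$.

Coding over repetitions of this MAC, and letting $n\to\infty$ and then $Q\to\infty$, gives
$$
C^{\rm ff}_\Sigma(\mathcal W\otimes\mathcal E_{m,\delta})\ge\delta m+\overline C-3\eta
$$
for all large $m$.

### C. Upper bound

Let $X'$ be the input of the link and $Y$ its output. Since $Y$ is classical, we may assume that a measurement first reads $Y$ and then applies a POVM depending on $Y$, with outcome $Z$. For any distribution of $(X,X')$,
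$$
I(XX';YZ)=I(X';Y)+I(X;Z|Y)\le\delta m+\hat J(P_X).
$$
The right side is concave in the distribution of $(X,X')$. It therefore also bounds the concave envelope of the accessible information of $\mathcal W\otimes\mathcal E_{m,\delta}$. When the senders are independent, $P_X\in\mathcal P$. By (4),
$$
C^{\rm ff}_\Sigma(\mathcal W\otimes\mathcal E_{m,\delta})\le\delta m+\overline C(\mathcal W),
$$
which completes the proof of (5).

An erasure leaves the distribution of $X$ unchanged, so also
$$
I(X;Z|Y)\le(1-\delta)J(P_X)+\delta\log|\mathcal X| .
$$
With (1), this gives the upper bound in (6). The lower bound in (6) follows by using the two channels separately. ∎

## References

[1] M. Hayashi and Á. Vázquez-Castro, "Computation-aided classical-quantum multiple access to boost network communication speeds," arXiv:2105.14505.

[2] A. Winter, "The capacity of the quantum multiple-access channel," *IEEE Trans. Inf. Theory* 47, 2001.

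[3] A. Fujiwara and H. Nagaoka, "Operational capacity and pseudoclassicality of a quantum channel," *IEEE Trans. Inf. Theory* 44, 1998.

[4] C. King and M. B. Ruskai, "Capacity of quantum channels using product measurements," *J. Math. Phys.* 42, 2001; quant-ph/0004062.

[5] P. W. Shor, "The adaptive classical capacity of a quantum channel, or Information capacities of three symmetric pure states in three dimensions," *IBM J. Res. Dev.* 48, 2004; quant-ph/0206058.

[6] M. Rosati, A. Mari and V. Giovannetti, "The capacity of coherent-state adaptive decoders with interferometry and single-mode detectors," arXiv:1703.05701.

[7] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory* 25, 1979.

[8] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory* 53, 2007.

[9] J. Zhu and M. Gastpar, "Gaussian multiple access via compute-and-forward," arXiv:1407.8463.

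[10] T. M. Cover and C. S. K. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inf. Theory* 27, 1981.

[11] D. P. DiVincenzo, M. Horodecki, D. W. Leung, J. A. Smolin and B. M. Terhal, "Locking classical correlations in quantum states," *Phys. Rev. Lett.* 92, 067902, 2004.

[12] P. Hayden, D. Leung, P. W. Shor and A. Winter, "Randomizing quantum states: constructions and applications," *Commun. Math. Phys.* 250, 2004.

[13] X. Meng, "Capacity of a mixed multiple-access channel with causal observation," arXiv:2609.22391.

[14] S. Halevi, Y. Ishai, E. Kushilevitz and T. Rabin, "Additive randomized encodings and their applications," CRYPTO 2023.

[15] N. Bitansky, S. Erabelli, R. Garg and Y. Ishai, "Shuffling is universal: statistical additive randomized encodings for all functions," Cryptology ePrint Archive, Paper 2025/1442.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

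[17] I. Savov, "Network information theory for classical-quantum channels," arXiv:1208.4188.

[18] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A* 37, 2004.
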